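# Hedging Convex Exotic Options Against an Adversary: The Black-Scholes Price Survives, but the Hedge Must Change

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an online game in which an Investor hedges an option on the prices of a fixed number of assets at $m$ dates. Nature chooses returns of size at most $\zeta$, subject to a budget on realized covariance between consecutive dates. For one asset and one date, Black-Scholes hedging is known to be nearly minimax optimal. We show that this fails for path-dependent options: for a convex Lipschitz payoff with $m=\zeta^{-2}$ dates, its regret can be of order $1/\zeta$, and no constant rescaling of the volatility makes it nearly optimal. We then give an explicit hedge for every payoff that is convex and Lipschitz in the sup norm. If $\zeta$ is small and the budgets are well conditioned, at least $\zeta^2$ each, and bounded in total, its regret exceeds the Black-Scholes price by $O(\zeta\log^{3/2}(1/\zeta))$, uniformly in the numbers of dates and trades. This rate is optimal over the class up to a factor $\sqrt{\log(1/\zeta)}$. An unbiased estimate of the hedge needs one simulated path and one gradient of the payoff.

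## 1 Introduction

An *exotic* option has a payout that depends on the route taken by prices, and not only on where they end. Asian options pay according to an average price, lookback options according to a maximum, and gap options according to a large move between two observation dates. Such contracts may refer to several assets and to thousands of dates.

How should the seller of such a contract protect herself? Following Black and Scholes [4], she models prices by Geometric Brownian Motion (GBM), charges the expected payout, and holds the derivative of this expectation, the *delta*, in the assets. DeMarzo et al. [5] replaced the stochastic model by an adversary with a budget of quadratic variation. Hedging then becomes regret minimization, and the minimax regret is a price that assumes no law for the returns.

Abernethy, Frongillo and Wibisono [2] showed that the minimax price in a related game tends to the Black-Scholes price, and asked for an efficient strategy. Abernethy, Bartlett, Frongillo and Wibisono [1] supplied one. When returns are at most $\zeta$, the Black-Scholes delta has regret within $O(\zeta^{1/4})$ of the Black-Scholes price. Their theorem covers convex, Lipschitz, eventually linear functions of one final price.

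Less is known for exotic options. Gofer and Mansour [9] bound the prices of several contracts by regret minimization, and Lam and Liu [11] treat European and American options under constraints on single returns. The probability-free results of Vovk [16] and of Schied and Voloshchenko [14] allow path dependence but require continuous prices. The coupling of Komlós, Major and Tusnády [10] compares a whole random walk with Brownian motion, but it concerns independent steps and does not say how to trade.

We show that the two conclusions of [1] part ways for exotic options. The Black-Scholes *hedge* can lose an unbounded amount as $\zeta\to0$, even while the price stays between 1 and 2. The Black-Scholes *price* remains correct for convex Lipschitz payoffs, up to $O(\zeta\log^{3/2}(1/\zeta))$, under the conditions on the budgets given in Section 4. Our main contribution is an explicit strategy attaining this bound. It is the delta of a Gaussian model whose volatility is marked up by a different amount at each time scale.

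Several ingredients have precedents. Volatility markups go back to Leland [12], and El Karoui et al. [6] showed that they protect the seller of a convex European claim. Random playouts and Gaussian smoothing are established tools in online learning [13, 3]. Freund et al. [8] use self-concordance to control discretization error in the experts problem. The new step here is to spread the error of a single trade across time scales, so that it can be paid for by noise that barely changes the price.

## 2 The Black-Scholes Formula for Exotic Options

There are $d$ assets and $m$ periods. The price vector at the end of period $l$ is the *fixing* $X_l\in(0,\infty)^d$, and the option pays $g(X_1,\dots,X_m)$. Vectors in $\mathbb R^{md}$ consist of $m$ blocks of length $d$. Products, quotients, exponentials and logarithms of vectors are coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $\preceq$ for the semidefinite order.

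Throughout, $g$ is convex and $L$-Lipschitz, meaning $|g(x)-g(x')|\le L\|x-x'\|_\infty$. For a positive vector $x$ and a covariance matrix $K$, define
$$U(x,K)=\mathbb E\,g(P),\qquad P=x\exp\big(Z-\tfrac12\operatorname{diag}K\big),\qquad Z\sim\mathcal N(0,K).$$

Suppose the log-returns of period $l$ have covariance $\Sigma_l$. During period $j$, let $S$ be the current price and $D$ the covariance still to come in that period. We call the fixings $l\ge j$ *live*, and put $x=(X_1,\dots,X_{j-1},S,\dots,S)$. Let $K^{\rm BS}(j,D)$ have blocks
$$K^{\rm BS}_{ll'}=D+\sum_{j<i\le\min(l,l')}\Sigma_i\qquad(l,l'\ge j),$$
and zero blocks elsewhere. With $x^0=(S_0,\dots,S_0)$, the *Black-Scholes price* is
$$U_0=U\big(x^0,K^{\rm BS}(1,\Sigma_1)\big).$$
The delta hedge for a covariance $K$ invests the dollar amounts
$$\Delta(x,K)=S\sum_{l\ge j}\nabla_{x_l}U(x,K).\tag{1}$$
The *Black-Scholes hedge* takes $K=K^{\rm BS}(j,D)$.

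For smooth $g$, put $F(z)=g(e^z)$ and
$$H(z)=\operatorname{Diag}(e^z)\,\nabla^2g(e^z)\,\operatorname{Diag}(e^z)\succeq0,\qquad \mathcal L_Q=\langle Q,\nabla^2\rangle-\langle\operatorname{diag}Q,\nabla\rangle .$$
Then $\mathcal L_QF=\langle Q,H\rangle$, and $\mathcal L_{ww^\top}=\partial_w^2-\partial_{w^2}$, where $\partial_w$ is the derivative along $w$. Inside expectations, functions of $z$ are evaluated at $\log P$. The heat equation for Gaussian measures gives the Black-Scholes equation
$$\frac{d}{dt}U(x,K+tQ)=\tfrac12\,\mathbb E\,\mathcal L_QF=\tfrac12\langle Q,\mathbb EH\rangle.\tag{2}$$
In particular,
$$K\succeq K'\succeq0\quad\Longrightarrow\quad U(x,K)\ge U(x,K')\ge g(x).\tag{3}$$

**Remark.** Extend $g$ to $\mathbb R^{md}$ by $\inf_{x'}\{g(x')+L\|x-x'\|_\infty\}$ and mollify. This approximates $g$ uniformly by smooth, convex, $L$-Lipschitz functions with bounded derivatives of all positive orders. The values $U$ converge, and so do their gradients in $x$ when $K\succ0$. Thus (3) holds for all our payoffs, and we may assume this smoothness when proving the upper bound.

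## 3 The Minimax Hedging Game

Each period consists of $n$ trading rounds, and the price starts at $S=S_0$. For $j=1,\dots,m$, play proceeds as follows.

1. Nature's remaining budget is set to $D=\Sigma_j$.
2. In each of the $n$ rounds:
   - The Investor chooses dollar positions $\Delta\in\mathbb R^d$.
   - Nature chooses a return $r\in\mathbb R^d$, and the Investor earns $\langle\Delta,r\rangle$.
   - The state becomes $S\leftarrow S(1+r)$ and $D\leftarrow D-rr^\top$.
3. The fixing $X_j=S$ is recorded, and any unused budget is lost.

The Investor's *regret* is $g(X_1,\dots,X_m)$ minus her total earnings.

**Constraining Nature.** We impose the two constraints of [1] in each period.

- **TotVarConstraint:** the returns of period $j$ satisfy $\sum rr^\top\preceq\Sigma_j$.
- **JumpConstraint:** every return satisfies $|r|\le\zeta<1$.

**The minimax option price.** The value $V_\zeta^{(n)}$ is the infimum, over the Investor's strategies, of the supremum of her regret over admissible returns. For $d=m=1$ this is the game of [1].

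## 4 Main Results

We assume that there are numbers $c_1,\dots,c_m$ with
$$\nu c_jI\preceq\Sigma_j\preceq c_jI,\qquad \sum_jc_j\le c,\qquad c_j\ge\zeta^2,\tag{4}$$
where $\nu\in(0,1]$ and $c>0$ are fixed. For one asset we take $\nu=1$ and $c_j=\Sigma_j$. When the $c_j$ are equal, the last condition costs nothing, since $\zeta$ can be replaced by $\min(\zeta,\sqrt{c_j})$. Note that $m\le c/\zeta^2$. The constants $C$, $C_0$ and $\zeta_0$ depend only on $d$, $\nu$ and $c$, and $C$ may change from line to line.

**Theorem 1.** *Let $g$ be convex and $L$-Lipschitz, assume (4), and let $\zeta\le\zeta_0$. Then*
$$U_0\le\liminf_{n\to\infty}V_\zeta^{(n)}\le\sup_nV_\zeta^{(n)}\le U_0+CL\|S_0\|_1\,\zeta\log(1/\zeta)\sqrt{\log(2m)}.$$
*The strategy (7) below achieves the upper bound.*

The excess over $U_0$ is therefore $O(\zeta\log^{3/2}(1/\zeta))$ however many fixings there are. For $d=m=1$, the theorem replaces the $\zeta^{1/4}$ of [1] by $\zeta\log(1/\zeta)$ and does not need eventual linearity.

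**The hedge.** Let $C_0\ge1$ be a large constant, and let $M$ be the largest integer with $2^{-M/2}\ge C_0\zeta\sqrt{\log(1/\zeta)}$. Set
$$\theta=2^{-M/2},\qquad\beta=\theta/\zeta,\qquad\lambda_k=2^k,\qquad a_k=\theta\sqrt{\lambda_k}\qquad(0\le k\le M).$$
Thus $\beta$ is within a factor $\sqrt2$ of $C_0\sqrt{\log(1/\zeta)}$, and $a_M=1$. We choose $\zeta_0\le1/e$ after $C_0$, small enough that $M\ge0$ and $\beta\theta\le1$.

Let $\tau_l=c_1+\dots+c_l$. In period $j$, put $s_l=\tau_l-\tau_j$ and
$$\varepsilon_k(D)=\tfrac1d\operatorname{tr}\big[(I+\lambda_kD)^{-1}\big].$$
Define $K^+(j,D)$ by the blocks
$$K^+_{ll'}=\Big[\theta\operatorname{tr}K^{\rm BS}_{ll'}+2d\sum_{k=0}^M\sum_{q=1}^3\frac{a_k}{\lambda_k}\Big(e^{-q\lambda_k|s_l-s_{l'}|}-\varepsilon_k(D)\,e^{-q\lambda_k(s_l+s_{l'})}\Big)\Big]I_d\tag{5}$$
for $l,l'\ge j$, with zero blocks elsewhere. The Investor's model has covariance
$$K(j,D)=K^{\rm BS}(j,D)+K^+(j,D)+\beta^2\theta^2I_{md}.\tag{6}$$
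With $\kappa=\operatorname{tr}D+\sum_{i>j}\operatorname{tr}\Sigma_i$, she invests
$$\Delta^*=\Delta\big(x,K(j,D)\big)+\zeta^2L\kappa S.\tag{7}$$

The model adds three things to GBM: a small Brownian motion, $O(\log(1/\zeta))$ Ornstein-Uhlenbeck processes, and independent noise at each fixing. For fixed $d$, a sample of $P$ takes $O(m\log(1/\zeta))$ arithmetic operations and Gaussian draws. By dominated convergence, $\sum_{l\ge j}P_l\nabla_lg(P)$ is an unbiased estimate of the first term of (7). Earnings are linear in the position, so one sample per round gives the same regret bound in expectation, provided Nature does not see the current round's sample.

Section 5 shows that an excess of order $\zeta\log(1/\zeta)$ is unavoidable over this class of games, and that the Black-Scholes hedge cannot replace (7). We leave the remaining factor $\sqrt{\log(2m)}$ open, and we have not optimized constants.

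## 5 Lower Bounds

If Nature draws admissible returns with conditional mean zero, every strategy has expected earnings zero. Hence $V_\zeta^{(n)}\ge\mathbb E\,g(X)$. Our first bound applies this observation as in [1].

**Theorem 2.** *For every Lipschitz $g$ and all fixed budgets and $\zeta$, we have $\liminf_nV_\zeta^{(n)}\ge U_0$.*

*Proof.* Let $n'=\lfloor n/d\rfloor$. In period $j$, Nature plays each column of $\Sigma_j^{1/2}/\sqrt{n'}$ exactly $n'$ times with independent fair signs, and plays zero otherwise. This spends exactly $\Sigma_j$ and is admissible for large $n$. The log-return of the period is $\sum r-\frac12\operatorname{diag}\Sigma_j+O(n^{-1/2})$. By the central limit theorem, $X$ converges in law to the fixings of GBM. Its second moments are bounded in $n$, so $\mathbb Eg(X)\to U_0$. ∎

For the rest of this section, take $d=1$, $X_0=S_0=1$, and $\Sigma_j=\zeta^2=1/m$. Then (4) holds with $\nu=c=1$.

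The next proof uses a martingale that creeps upward and occasionally drops. Such martingales have exponential tails despite their bounded quadratic variation (see [15]). We look for one long run, in the manner of Erdős and Rényi [7].

**Theorem 3.** *In this setting, let $g(X)=\max_l(X_l-X_{l-1})_+$. For all large $m$ and all $n\ge\log^2m$,*
$$V_\zeta^{(n)}\ge U_0+\tfrac13\zeta\log(1/\zeta).$$

*Proof.* Let $h=\zeta\log m/(4n)$. In each period Nature plays $h$ with probability $(1+2h/\zeta)^{-1}$ and $-\zeta/2$ otherwise. After the first drop it plays zero until the period ends. These returns have conditional mean zero, and they use at most $nh^2+\zeta^2/4\le\zeta^2$ of the budget.

A period has no drop with probability $p=(1+2h/\zeta)^{-n}\ge m^{-1/2}$, and the price then grows by the factor $R=(1+h)^n\ge1+nh$. The growth factors of the periods are independent with mean one. Counting only the first period without a drop gives
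$$\mathbb Eg(X)\ge\sum_{j=1}^m(1-pR)^{j-1}p(R-1)=\big(1-(1-pR)^m\big)\Big(1-\frac1R\Big)\ge\big(1-e^{-\sqrt m}\big)\frac{nh}{1+nh}.$$
The right side is $(\frac12-o(1))\zeta\log(1/\zeta)$.

Under GBM, the payoff is at most $\max_{l\ge0}X_l\cdot\max_l(e^{\zeta N_l}-1)_+$, with $N_l$ standard normal. The inequalities of Cauchy-Schwarz and Doob give $U_0=O(\zeta\sqrt{\log m})$, which is of lower order. ∎

For $\sigma>0$, the *Black-Scholes hedge with multiplier $\sigma$* is (1) with $K=\sigma^2K^{\rm BS}(j,D)$. The strategy of [1] corresponds to $\sigma=1$.

**Theorem 4.** *In the same setting, consider the convex $4$-Lipschitz payoff*
$$g(X)=\max_l(X_l-2X_{l-1})_++(1-X_m)_+ .$$
*For all large even $m$, every $\sigma>0$, and all $n\ge n_0(m,\sigma)$, Nature can force the Black-Scholes hedge with multiplier $\sigma$ to have regret*

1. *at least $1/(50\zeta)$ if $\sigma\le6/5$, with all prices in $[1,2]$;*
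2. *at least $U_0+1/20$ if $\sigma\ge6/5$.*

*Proof.* The hedge is linear in the payoff, so we treat the gap option and the put separately. Let $\Phi$ be the standard normal distribution function, and let $\pi(S,v)$ be the Black-Scholes value of the put at total variance $v$. Then
$$\pi(1,v)=2\Phi(\sqrt v/2)-1,\qquad 0\le\partial_v\pi\le\frac{0.2}{\sqrt v}.$$
For $\sigma\le6/5$, the model probability that the price doubles in some full period is exponentially small in $m$. In particular, $U_0=2\Phi(1/2)-1+o(1)<0.385$ for large $m$.

On each model path, the gap payoff is nondecreasing in the current price. Its hedge is therefore always long. We also use that Nature can *glide* between two given prices in $n-1$ or $n$ equal returns, spending only $O(1/n)$ of its budget.

*Part 1.* In each odd period, Nature glides from $1$ to $2$ and then spends its remaining budget on one downward jump. In each even period it glides back to $1$. The gap option pays zero on this path.

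In an odd period, let $\varphi(S)$ be the Black-Scholes value of a call with strike $2$ and variance $\sigma^2D$. The pathwise derivatives in $S$ of the gap payoff and of this call agree unless the model price doubles in a later period. Both lie between $0$ and $\max_{l\ge j}P_l/S$. By the inequalities of Cauchy-Schwarz and Doob, the gap hedge holds $\varphi'(S)$ shares up to an error $\epsilon_m$ that is exponentially small in $m$, uniformly in $\sigma\le6/5$.

Let $n\to\infty$, so that $D\to\zeta^2$ throughout the ascent. In the limit, the ascent earns at most
$$\varphi(2)+\epsilon_m=2\big(2\Phi(\sigma\zeta/2)-1\big)+\epsilon_m\le0.958\,\zeta+\epsilon_m .$$
Since $\varphi'(2)\ge\frac12$, the jump loses at least $2\zeta(\frac12-\epsilon_m)$. The descent in the next period earns nothing positive. So the gap hedge loses at least $\frac m2(0.042\,\zeta-3\epsilon_m)$ in total.

By convexity in $S$, the earnings of the put hedge in a round are at most the change in $\pi$ at fixed $v$. The decreases of $v$ reduce $\pi$ by at most $\int_0^{\sigma^2}0.2\,v^{-1/2}dv<\frac12$ in total. Hence the put has regret at least $-\frac12$ on every path. Since $m\zeta=1/\zeta$, the claim follows for large $m$.

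*Part 2.* Nature glides from $1$ to $0.01$ in the first period and never moves again. The gap option pays zero, and its long hedge earns nothing positive. As $n\to\infty$, the regret on the put tends to
$$0.99-\pi(0.01,\sigma^2)+\pi(1,\sigma^2)\ge2\Phi(0.6)-1.01>0.44,$$
where we used $\pi\le1$. This exceeds $U_0+1/20$. ∎

## 6 Upper Bound

Theorem 1 follows from Theorem 2 and the next statement.

**Theorem 5.** *Let $g$ be convex and $L$-Lipschitz, assume (4), and let $\zeta\le\zeta_0$. For every $n$ and every admissible sequence of returns, the regret of (7) is at most*
$$U_0+CL\|S_0\|_1\,\zeta\log(1/\zeta)\sqrt{\log(2m)}.$$

### 6.1 Intuition

This subsection is informal. A return moves all live fixings together, in a direction $y$. The Black-Scholes equation cancels the second-order effect of the move and leaves a third derivative along $y$. Theorem 4 shows that Nature can collect this remainder in period after period.

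Let $u_k$ be a copy of $y$ that decays at rate $\lambda_k$. We write the third derivative along $y$ as a telescoping sum of third derivatives along the $u_k$. Each difference has one factor $u_k-u_{k+1}$. This is a smooth perturbation of the future, so the Brownian noise absorbs it by integration by parts, at a cost of about $\zeta\sqrt{\lambda_k\log(1/\zeta)}$. What remains is a second derivative along $u_k$, which is nonnegative by convexity. The Investor can pay for it by releasing extra variance in the direction $u_k$, and the matrix $K^+$ stores that variance.

The stored variance at lag $s$ is about $\theta\sqrt s$, as for a fractional Brownian motion of index $1/4$. The added noise thus has size $\sqrt\theta$, far more than the error we want. However, it is dominated in covariance by a perturbation of the existing Brownian motion of size about $\theta$. This is why the price changes so little.

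### 6.2 Proof of Theorem 5

We need three lemmas, each under the hypotheses of Theorem 5. Lemmas 6 and 7 are proved in Appendix A, and Lemma 8 in Appendix B.

**Lemma 6.** *For $0\preceq D\preceq\Sigma_j$ we have $K^+(j,D)\succeq0$. If $j<m$, then also $K(j,D)\succeq K(j+1,\Sigma_{j+1})$.*

**Lemma 7.** $U(x^0,K(1,\Sigma_1))\le U_0+CL\|S_0\|_1\,\zeta\log(1/\zeta)\sqrt{\log(2m)}$.

**Lemma 8.** *Suppose an admissible return $r$ in period $j$ changes the state from $(S,x,D)$ to $(S',x',D')$. Write $K=K(j,D)$ and $K'=K(j,D')$. If $C_0$ is large enough, then*
$$U(x',K')\le U(x,K)+\langle\Delta(x,K),r\rangle+\tfrac12\zeta^2L\|S\|_1|r|^2.$$

*Proof of Theorem 5.* Consider the potential
$$\Psi=U\big(x,K(j,D)\big)+\zeta^2L\kappa\|S\|_1.$$
In one round $\kappa'=\kappa-|r|^2$ and $\|S'\|_1\ge\frac12\|S\|_1$, so
$$\kappa'\|S'\|_1\le\kappa\|S\|_1+\kappa\langle S,r\rangle-\tfrac12\|S\|_1|r|^2.$$
With Lemma 8 this gives $\Psi'\le\Psi+\langle\Delta^*,r\rangle$.

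When a new period starts, $x$ is unchanged, and $\Psi$ does not increase, by Lemma 6 and (3). At the end of the game, $\Psi\ge g(X)$ by (3). The regret is therefore at most the initial potential. Lemma 7 and the bound $\kappa\le dc$ complete the proof. ∎

## A Proofs of Lemma 6 and Lemma 7

For $\lambda\ge0$, define the positive semidefinite kernel
$$O_\lambda(s,s')=\int_0^{\min(s,s')}e^{-\lambda(s-t)}e^{-\lambda(s'-t)}\,dt.$$
It satisfies $2\lambda O_\lambda(s,s')=e^{-\lambda|s-s'|}-e^{-\lambda(s+s')}$.

### A.1 Proof of Lemma 6

Fix $k$ and $q$, and let $\lambda=q\lambda_k$. Let $J(j,D)$ be the $m\times m$ matrix given by the round bracket in (5) on live fixings, and zero elsewhere. On live fixings,
$$J_{ll'}(j,D)=2\lambda O_\lambda(s_l,s_{l'})+\big(1-\varepsilon_k(D)\big)e^{-\lambda s_l}e^{-\lambda s_{l'}}.$$
Since $\varepsilon_k(D)\le1=\varepsilon_k(0)$, we have $J(j,D)\succeq J(j,0)\succeq0$.

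Next, $\varepsilon_k(\Sigma_j)\ge(1+\lambda_kc_j)^{-1}\ge e^{-2\lambda c_j}$. With $\tau_0=0$, this gives
$$J(j,\Sigma_j)\preceq\big(2\lambda O_\lambda(\tau_l-\tau_{j-1},\tau_{l'}-\tau_{j-1})\big)_{l,l'\ge j},\tag{8}$$
where the right side is padded with zeros. For $j\ge2$ it equals $J(j-1,0)$, whose row $j-1$ vanishes. Hence $J(j,D)\succeq J(j+1,\Sigma_{j+1})$.

The matrix $K^{\rm BS}$ and the trace term in (5) are covariances of processes with independent increments. Each is nondecreasing in $D$, and each takes the same value at $(j,0)$ and at $(j+1,\Sigma_{j+1})$. Summing the terms proves the lemma. ∎

### A.2 Proof of Lemma 7

Let $\mu$ be the measure with mass $d\theta$ at $0$, plus mass $4dq\,a_k$ at $q\lambda_k$ for each pair $(k,q)$. By (8) and $\operatorname{tr}\Sigma_i\le dc_i$,
$$K^+(1,\Sigma_1)\preceq\Big(\int O_\lambda(\tau_l,\tau_{l'})\,\mu(d\lambda)\,I_d\Big)_{l,l'}.\tag{9}$$

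Let $W$ be a standard Brownian motion in $\mathbb R^d$. Put $B_l=\sqrt\nu\,W(\tau_l)+B_l'$, where $B'$ is independent of $W$ and has independent increments $\mathcal N(0,\Sigma_l-\nu c_lI)$. Then $B$ has covariance $K^{\rm BS}(1,\Sigma_1)$. With further independent standard Gaussian vectors $\xi_l$, define
$$R_l=\int_0^{\tau_l}h(\tau_l-t)\,dW(t)+\beta\theta\,\xi_l,\qquad h(s)=\frac1{2\sqrt\nu}\int e^{-\lambda s}\mu(d\lambda).$$

Direct integration gives
$$\int_0^{\min(s,s')}\big(e^{-\lambda(s-t)}+e^{-\lambda(s'-t)}\big)dt=2O_\lambda(s,s')+\frac{(1-e^{-\lambda s})(1-e^{-\lambda s'})}{\lambda}.$$
The last term is a positive semidefinite kernel, read as zero when $\lambda=0$. So $\operatorname{Cov}(B,R)+\operatorname{Cov}(R,B)$ dominates the right side of (9). Also $\operatorname{Cov}(R)\succeq\beta^2\theta^2I$. Therefore
$$\widetilde K:=\operatorname{Cov}(B+R)\succeq K(1,\Sigma_1),$$
and by (3) it suffices to bound $U(x^0,\widetilde K)$.

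Let $\omega^2$ be the largest variance of a coordinate of $R$. Then
$$\omega^2\le\int_0^ch^2+\beta^2\theta^2\le C\theta^2\Big(1+\sum_{k,k'=0}^M\frac{2^{(k+k')/2}}{2^k+2^{k'}}\Big)+\beta^2\theta^2\le C\theta^2(M+1+\beta^2).$$
Hence $\omega\le C\zeta\log(1/\zeta)$.

Put $G=\exp(B-\frac12\operatorname{diag}\operatorname{Cov}B)$ and $\widetilde G=\exp(B+R-\frac12\operatorname{diag}\widetilde K)$. Then
$$\delta:=\|\log\widetilde G-\log G\|_\infty\le\|R\|_\infty+\omega\sqrt c+\omega^2/2.$$
A union bound gives $\mathbb P\big(\|R\|_\infty>\omega(\sqrt{2\log(2md)}+t)\big)\le e^{-t^2/2}$. Since $m\le c/\zeta^2$, for small $\zeta_0$ we obtain
$$\|\delta\|_{L^4}\le C\omega\sqrt{\log(2m)},\qquad\|e^\delta\|_{L^4}\le C.$$
Doob's inequality gives $\mathbb E\|G\|_\infty^2\le4de^c$. By Hölder's inequality,
$$U(x^0,\widetilde K)-U_0\le L\|S_0\|_1\,\mathbb E\big[\|G\|_\infty\,\delta e^\delta\big]\le CL\|S_0\|_1\,\omega\sqrt{\log(2m)}.\qquad∎$$

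## B Proof of Lemma 8

In Appendices B and C, the constant $C$ does not depend on $C_0$. We take $g$ smooth, as in the remark of Section 2. Write $H[w,w']=w^\top Hw'$, and set
$$\Lambda=\log(1/\zeta)\ge1,\qquad\eta=\sqrt\Lambda/\beta\le1/C_0.$$

### B.1 The variance released in one round

For $\lambda\ge0$ and $b\in\mathbb R^d$, let $e_\lambda(b)\in\mathbb R^{md}$ have $l$-th block $e^{-\lambda s_l}b$ for $l\ge j$, and zero for $l<j$. Then $e_\lambda(b)\,e_{\lambda'}(b')=e_{\lambda+\lambda'}(bb')$. With $y=e_0(r)$ we have $x'=x(1+y)$.

Put $\lambda_{-1}=0$ and $a_{-1}=\theta$. The weights $a_{-1},\dots,a_M$ satisfy
$$a_k\le a_{k+1}\le\sqrt2\,a_k,\qquad\sum_ka_k\le5,\qquad\zeta\le\eta\,a_k.\tag{10}$$
For $-1\le k\le M$, define
$$p_k=(I+\lambda_kD')^{-1}r,\qquad u_k=e_{\lambda_k}(p_k),$$
and put $u_{M+1}=0$. Note that $u_{-1}=y$ and $|p_k|\le|r|\le\zeta$. Let
$$\mathcal V_k=\{e_{q\lambda_k}(b):\ q\in\{1,2,3\},\ |b|\le|p_k|\},\qquad\mathcal V_{M+1}=\{0\}.$$
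Let $\mathcal B_k\subset\mathcal V_k$ be the set of at most $3d$ vectors for which $b$ is $|p_k|$ times a standard basis vector. Every $v\in\mathcal V_k$ satisfies $vv^\top\preceq\sum_{w\in\mathcal B_k}ww^\top$. Finally, define
$$A=\sum_{k=-1}^Ma_k\sum_{w\in\mathcal B_k}ww^\top,\qquad Q=yy^\top+A,\qquad K_\rho=K-\rho^2Q\quad(0\le\rho\le1).$$

**Lemma 9.** *We have $K_\rho\succeq K'$. The norm $|w|_*=(w^\top K_\rho^{-1}w)^{1/2}$ satisfies*
$$|e_\lambda(b)|_*\le C|b|/\theta\qquad(0\le\lambda\le6\lambda_M),\tag{11}$$
$$|u_k-u_{k+1}|_*\le Ca_k/\beta\qquad(-1\le k\le M).\tag{12}$$

*Proof.* In passing from $D$ to $D'$, the matrix $K^{\rm BS}$ decreases by $yy^\top$. The trace term of (5) decreases by the $k=-1$ term of $A$. For $k\ge0$, the Sherman-Morrison formula and $\lambda_k\zeta^2\le1$ give
$$\varepsilon_k(D')-\varepsilon_k(D)=\frac{\lambda_k|p_k|^2}{d\,(1+\lambda_k\langle r,p_k\rangle)}\ge\frac{\lambda_k|p_k|^2}{2d}.$$
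So the $k$-th term of (5) decreases by at least the $k$-th term of $A$. Hence $K-K'\succeq Q$, and $K_\rho\succeq K'$.

By Lemma 6, $K_\rho$ dominates both $\beta^2\theta^2I$ and $K^{\rm BS}(j,D')$. The first fact gives $|w|_*\le|w|/(\beta\theta)$. For the second, suppose $w$ is supported on live fixings and its $j$-th block is $(D')^{1/2}b$. Writing $w$ in terms of its increments gives
$$|w|_*^2\le|b|^2+\sum_{l>j}\frac{|w_l-w_{l-1}|^2}{\nu c_l}.\tag{13}$$
We also use that $\sum_{l>j}(\chi(s_l)-\chi(s_{l-1}))^2/c_l\le\int_0^\infty(\chi')^2$ for smooth $\chi$, by Cauchy-Schwarz.

For (11), note that $e_\lambda(b)-e_{\lambda_M}(b)$ has zero $j$-th block. By (13), its squared norm is at most $(\lambda+\lambda_M)|b|^2/\nu\le C|b|^2/\theta^2$. Since $c_l\ge\zeta^2$ and $\lambda_M\zeta^2=\beta^{-2}$,
$$|e_{\lambda_M}(b)|_*^2\le\frac{|b|^2}{\beta^2\theta^2}\sum_{i\ge0}e^{-2i/\beta^2}\le\frac{2|b|^2}{\theta^2}.$$
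The triangle inequality gives (11).

For (12), let $k\le M$. The $j$-th block of $y-u_k$ is $r-p_k=\lambda_kD'p_k$, and $\lambda_k^2\,p_k^\top D'p_k\le\lambda_k|r|^2$. So (13) gives
$$|y-u_k|_*\le C\zeta\sqrt{\lambda_k}\le Ca_k/\beta .$$
This proves (12) for $k<M$. For $k=M$ it follows from (11), because $a_M=1$. ∎

### B.2 Bounding the remainder

Fix $\rho\in[0,1]$, and let $\mathbb E$ refer to the law of $P$ with parameters $(x(1+\rho y),K_\rho)$. For $w$ supported on live fixings, put
$$\gamma(w)=\mathbb EH[w,w]+\zeta^2L\|S\|_1\|w\|_\infty^2 .$$
The following estimate is proved in Appendix C.

**Lemma 10.** *Let $w,w'$ be supported on live fixings, and let $i\in\{0,1,2\}$. For any vectors $z_1,\dots,z_i$,*
$$\big|\mathbb E\,\partial_{z_1}\cdots\partial_{z_i}H[w,w']\big|\le C\Lambda^{i/2}\,|z_1|_*\cdots|z_i|_*\sqrt{\gamma(w)\gamma(w')}.$$

Let $\gamma_k=\sup_{w\in\mathcal V_k}\gamma(w)$, and put
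$$\mathcal R=\mathbb E\langle A,H\rangle+\zeta^2L\|S\|_1|r|^2 .$$
Since $H\succeq0$, the definition of $A$ and (10) give
$$\sum_{k=-1}^Ma_k(\gamma_k+\gamma_{k+1})\le C\mathcal R.\tag{14}$$

*Proof of Lemma 8.* Let $f(\rho)=U(x(1+\rho y),K_\rho)$. Then $f(0)=U(x,K)$ and $f'(0)=\langle\Delta(x,K),r\rangle$. By Lemma 9 and (3), $U(x',K')\le f(1)$. It therefore suffices to prove
$$f''(\rho)\le\zeta^2L\|S\|_1|r|^2\qquad(0\le\rho\le1).\tag{15}$$

Put $\tilde y=y/(1+\rho y)$ and $\delta=\tilde y-y$. As in (2), differentiating an expectation in $\rho$ applies the operator $\partial_{\tilde y}-\rho\mathcal L_Q$ to the integrand. Since $d\tilde y/d\rho=-\tilde y^2$,
$$f''=\mathbb E\big[(\partial_{\tilde y}-\rho\mathcal L_Q)^2F-\partial_{\tilde y^2}F-\mathcal L_QF\big].$$
These operators have constant coefficients in $z$, so they commute. Expanding $Q=yy^\top+A$ gives
$$f''=-\mathbb E\langle A,H\rangle+E_1+E_2+E_3,$$
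where
$$\begin{aligned}
E_1&=\mathbb E\big(-2\rho\,\partial_{\tilde y}+2\rho^2\mathcal L_{yy^\top}+\rho^2\mathcal L_A\big)\langle A,H\rangle,\\
E_2&=\mathbb E\big[2H[\delta,y]+H[\delta,\delta]-(2\rho\,\partial_\delta+\rho^2\partial_{y^2})H[y,y]\big],\\
E_3&=\mathbb E\big(-2\rho+\rho^2\partial_y\big)\,\partial_yH[y,y].
\end{aligned}$$
We show that each of these is at most $C\eta\mathcal R$ in absolute value.

**The term $E_1$.** We have $\mathcal L_A=\sum_ka_k\sum_{w\in\mathcal B_k}(\partial_w^2-\partial_{w^2})$. So the operator in $E_1$ is a combination, with total weight at most $C$, of first and second derivatives along $\tilde y$, $y$, $y^2$, $w$ and $w^2$. By (11), each of these vectors has norm $|\cdot|_*\le C/\beta$. Applying Lemma 10 to each summand of $\langle A,H\rangle$ and using (14),
$$|E_1|\le C\eta\sum_ka_k\gamma_k\le C\eta\mathcal R.$$

**The term $E_2$.** The vectors $\delta$ and $y^2$ lie in $2\zeta\mathcal V_{-1}$, and by (11) their norms are at most $C\zeta/\beta$. Lemma 10 gives $|E_2|\le C\zeta\gamma_{-1}$. By (10) and (14), this is at most $C\eta\mathcal R$.

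**The term $E_3$.** Consider the symmetric trilinear form
$$T[v,w,w']=\nabla^3g(e^z)[e^zv,\,e^zw,\,e^zw'].$$
The product rule gives
$$T[v,w,w']=\partial_vH[w,w']-H[vw,w']-H[w,vw'].\tag{16}$$
Let $v_k=u_k-u_{k+1}$, and let $\mathcal P_k$ consist of the three pairs $(u_k,u_k)$, $(u_k,u_{k+1})$ and $(u_{k+1},u_{k+1})$. By symmetry,
$$T[u_k,u_k,u_k]-T[u_{k+1},u_{k+1},u_{k+1}]=\sum_{(w,w')\in\mathcal P_k}T[v_k,w,w'].$$
Sum over $k$, recalling that $u_{-1}=y$ and $u_{M+1}=0$, and apply (16) to both sides. This gives an identity between functions of $z$:
$$\partial_yH[y,y]=2H[y^2,y]+\sum_{k=-1}^M\ \sum_{(w,w')\in\mathcal P_k}\Big(\partial_{v_k}H[w,w']-H[v_kw,w']-H[w,v_kw']\Big).\tag{17}$$

Let $\mathcal D$ be either the identity or $\partial_y$. By (11), $\sqrt\Lambda\,|y|_*\le C$. So Lemma 10 and (12) give
$$\big|\mathbb E\,\mathcal D\,\partial_{v_k}H[w,w']\big|\le C\eta\,a_k(\gamma_k+\gamma_{k+1}).$$

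The products $u_k^2$, $u_ku_{k+1}$ and $u_{k+1}^2$ all lie in $\zeta(\mathcal V_k\cup\mathcal V_{k+1})$. Indeed, for $0\le k<M$ their decay rates are $2\lambda_k$, $3\lambda_k$ and $2\lambda_{k+1}$. For $k=-1$ the rates are $0$, $\lambda_0$ and $2\lambda_0$. For $k=M$ only the first product can be nonzero.

Each of $v_kw$ and $v_kw'$ is a difference of two such products. By Lemma 10 and (10),
$$\big|\mathbb E\,\mathcal DH[v_kw,w']\big|+\big|\mathbb E\,\mathcal DH[w,v_kw']\big|\le C\zeta(\gamma_k+\gamma_{k+1})\le C\eta\,a_k(\gamma_k+\gamma_{k+1}).$$
The term $H[y^2,y]$ obeys the same bound with $k=-1$. Summing in (17) and using (14) gives $|E_3|\le C\eta\mathcal R$.

We have shown that $f''\le-\mathbb E\langle A,H\rangle+C\eta\mathcal R$, with $C$ independent of $C_0$. Choose $C_0\ge C$. Then $C\eta\le1$, and (15) follows. ∎

## C Proof of the Bounds on the Derivatives (Lemma 10)

Let $Z\sim\mathcal N(0,K_\rho)$ be the Gaussian vector defining $P$. Put $N_v=v^\top K_\rho^{-1}Z$ and $\langle v,v'\rangle_*=v^\top K_\rho^{-1}v'$. Gaussian integration by parts gives
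$$\mathbb E\,\partial_v\phi=\mathbb E[N_v\phi],\qquad\mathbb E\,\partial_v\partial_{v'}\phi=\mathbb E\big[(N_vN_{v'}-\langle v,v'\rangle_*)\phi\big].$$
By homogeneity we may take $|v|_*=|v'|_*=1$. The two weights then satisfy
$$|N_v|\le\sqrt\Lambda+N_v^2/\sqrt\Lambda,\qquad|N_vN_{v'}-\langle v,v'\rangle_*|\le1+N_v^2+N_{v'}^2 .$$
Since $H\succeq0$, every nonnegative weight $Y$ satisfies
$$\mathbb E\big[Y\,|H[w,w']|\big]\le\big(\mathbb E[YH[w,w]]\ \mathbb E[YH[w',w']]\big)^{1/2}.$$
It is therefore enough to show, for the standard normal variable $N=N_v$, that
$$\mathbb E\big[N^2H[w,w]\big]\le C\Lambda\,\gamma(w).\tag{18}$$

Let $t_0=\sqrt{40\Lambda}$ and $\psi(t)=(|t|-t_0)_+^2$. Then $N^2\le80\Lambda+2\psi(N)$. The first term contributes at most $80\Lambda\gamma(w)$ to (18).

For the second term, use $H[w,w]=\partial_w^2F-\partial_{w^2}F$ and integrate by parts once:
$$\mathbb E\big[\psi(N)H[w,w]\big]=\mathbb E\Big[\big(\psi(N)N_w-\psi'(N)\langle v,w\rangle_*\big)\partial_wF-\psi(N)\,\partial_{w^2}F\Big].\tag{19}$$
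We bound the factors on the right in turn.

- For every $p>0$, we have $\mathbb E(|N|-t_0)_+^p\le e^{-t_0^2/2}\,\mathbb E|N|^p$. So $\psi(N)$ and $\psi'(N)$ have $L^4$ norms at most $Ce^{-t_0^2/8}=C\zeta^5$.
- Let $\bar P$ be the largest live coordinate of $P$. The Lipschitz condition gives $|\partial_wF|\le L\bar P\|w\|_\infty$ and $|\partial_{w^2}F|\le L\bar P\|w\|_\infty^2$.
- By (5), (6) and $\theta\le\beta\theta\le1$, the diagonal entries of $K_\rho\preceq K$ are at most $C$. Summing second moments over coordinates and using $md\le C/\zeta^2$, we get $\|\bar P\|_{L^2}\le C\|S\|_1/\zeta$.
- Since $K_\rho\succeq\zeta^2I$, we have $|w|_*\le C\|w\|_\infty/\zeta^2$. The same bound holds for $\|N_w\|_{L^4}$ and for $|\langle v,w\rangle_*|$.

By Hölder's inequality, (19) is at most
$$C\zeta^5\cdot\frac{L\|S\|_1\|w\|_\infty}{\zeta}\cdot\frac{\|w\|_\infty}{\zeta^2}=C\zeta^2L\|S\|_1\|w\|_\infty^2\le C\gamma(w).$$
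This proves (18), and with it Lemma 10. ∎
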